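# Aggregates, Definitions and Curry's Paradox

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferraris argued for his semantics of aggregates by showing that its competitors fail two tests: expressions that state the same condition should be interchangeable, and an atom with a single rule should be replaceable by the body of that rule. We ask which semantics pass both. We work with finite propositional programs that have atoms in their heads, and formalize the tests by four transformations. Two programs over the same atoms turn out to be connected by these transformations exactly when their completions are intuitionistically equivalent.

Consider the semantics that select supported models, are standard on traditional programs, and are invariant under the transformations. Each of them accepts a model containing an atom whose only rule is $p\leftarrow p$, so Ferraris's semantics is not among them. Exactly one of them allows every rejection of a model to be certified by evaluating bodies in polynomially many interpretations: the supportedly stable semantics of Alviano and Faber. Unless the polynomial hierarchy collapses, it is also the only one whose model checking is in coNP.

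## 1 Introduction

Answer set programming (ASP) represents the solutions of a search problem by the stable models [Gelfond and Lifschitz, 1988] of a logic program. Many of its applications rely on aggregates, such as counts and sums. There is still no agreement on what an aggregate means when it takes part in a recursive definition. The proposals of Niemelä and Simons [2000], Marek and Remmel [2004], Faber, Leone and Pfeifer [2004], Son, Pontelli and Tu [2007] and Ferraris [2008] are surveyed in [Alviano *et al.*, 2023].

Ferraris [2008, Section 3.6] uses two tests to choose among such proposals. According to the first, expressions that state the same condition should have the same meaning. Weight constraints fail it, because they distinguish $0\le\{p=2,p=-1\}$ from $0\le\{p=1\}$. According to the second, if $q\leftarrow D$ is the only rule with head $q$, then it should be harmless to write $D$ in place of $q$. He shows that two other semantics fail this one.

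The tests are applied there to particular examples. In this paper we treat them as general requirements and ask which semantics meet both. A semantics will be an arbitrary function that selects some of the supported models of each program. We do not assume that it is defined by a reduct, a fixpoint or a many-valued logic. We do require it to be standard on traditional programs. The tests are expressed as invariance under four transformations (Section 2.2).

There are three main results.

1. The transformations connect two programs over the same atoms iff their completions are equivalent in *intuitionistic* logic (Proposition 1). This holds even though the only logic mentioned by the transformations is classical.
2. Every semantics that passes the tests accepts self-supported models. It also violates minimality, the anti-chain property and the splitting set theorem (Proposition 2).
3. Exactly one semantics that passes the tests has short refutations, in the sense of Section 3.2. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, exactly one has model checking in coNP. In both cases it is the supportedly stable semantics of Alviano and Faber [2014; 2015] (Propositions 4 and 5).

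Behind all three is the argument of Curry's paradox [Curry, 1942]. A sum with one negative weight behaves like an implication, and an atom $z$ defined as "$z$ implies $C$" asserts $C$, whatever $C$ is. Any non-convex form of aggregate can play the role of that sum (Proposition 7).

Section 2 introduces the transformations and characterizes their power. Section 3 studies the semantics that are invariant under them and discusses related work. Proofs are collected in Section 4, and we conclude in Section 5.

## 2 Transformations of programs with aggregates

### 2.1 Syntax and semantics

*Formulas* are built from atoms, $\top$ and $\bot$ using $\wedge$, $\vee$ and $\to$, with $\neg$ and $\leftrightarrow$ as abbreviations. A formula is *positive* if it does not contain $\to$. The symbols $\vdash$ and $\equiv$ denote intuitionistic consequence and equivalence.

An *aggregate* is an expression

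$$op\langle\{F_1=w_1,\dots,F_n=w_n\}\rangle\prec N, \tag{1}$$

where the *elements* $F_i$ are positive formulas, $op$ is a function on multisets of numbers, and $\prec$ is a relation between numbers. A set $X$ of atoms satisfies (1) if $op(\{w_i: X\models F_i\})\prec N$. Two aggregates have short names:

$$\mathit{not}\ F\ \text{ is }\ sum\langle\{F=1\}\rangle\le 0,\qquad F\Rightarrow G\ \text{ is }\ sum\langle\{F=-1,G=1\}\rangle\ge 0 .$$

A *body* is a conjunction of positive formulas and aggregates. A *rule* is an expression $a\leftarrow B$, where $a$ is an atom and $B$ is a body. A *program* is a finite set of rules, together with a finite *signature* that contains its atoms. It is *traditional* if all its bodies are conjunctions of atoms and expressions $\mathit{not}\ p$ with $p$ an atom. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

Following Ferraris [2008], we associate with (1) the formula

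$$\bigwedge_{I\subseteq\{1,\dots,n\}\,:\ op(\{w_i\,:\,i\in I\})\not\prec N}\Big(\bigwedge_{i\in I}F_i\to\bigvee_{i\notin I}F_i\Big). \tag{2}$$

For a body $B$, let $\hat B$ be the result of replacing each aggregate by its formula. Thus $\mathit{not}\ F$ becomes $\neg F$, and $F\Rightarrow G$ becomes $F\to G$. In a Kripke model, $V(w)$ denotes the set of atoms true at world $w$.

**Lemma 1.** *A world $w$ of a Kripke model forces $\hat B$ iff $V(v)\models B$ for all $v\ge w$.*

The *completion* [Clark, 1978] of a program $\Pi$ with signature $\sigma$ is

$$\mathrm{Comp}(\Pi)=\bigwedge_{a\in\sigma}\Big(a\leftrightarrow\bigvee_{a\leftarrow B\,\in\,\Pi}\hat B\Big).$$

The subsets of $\sigma$ that satisfy it classically are the *supported models* of $\Pi$.

For $Y\subseteq X$, we write $(Y,X)\models C$ if formula $C$ is forced at the root of the two-world Kripke model with valuations $Y$ and $X$. By $\mathrm{SM}(C)$ we denote the set of equilibrium models of $C$: the models $X$ of $C$ such that $(Y,X)\models C$ for no $Y\subsetneq X$.

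Ferraris's stable models of $\Pi$ are the equilibrium models of the conjunction of the implications $\hat B\to a$ that correspond to its rules. Let $\Pi^X$ consist of the rules whose bodies are satisfied by $X$. By Lemma 1, $X$ is stable in his sense iff $X$ satisfies $\Pi$ and no proper subset of $X$ satisfies $\Pi^X$. On our programs, therefore, his semantics coincides with the FLP semantics of Faber *et al.* [2004].

### 2.2 Four transformations

- **(E) Equivalence.** Replace the body of a rule by a classically equivalent body over the same signature.
- **(U) Unfolding.** Let $q\leftarrow D$ be the only rule with head $q$, where $q$ does not occur in $D$. Replace an occurrence of $q$ in the body of another rule by $D$, provided that the result is a body.
- **(N) Naming.** Add a new atom $q$ to the signature, and add a rule $q\leftarrow D$, where $D$ is a body over the old signature.
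- **(G) Grouping.** If the rules with head $a$ are $a\leftarrow F_1,\dots,a\leftarrow F_k$ ($k\ge0$), and all $F_i$ are positive, replace them by $a\leftarrow F_1\vee\dots\vee F_k$.

Transformation (E) is the general form that we give to the first test, and (U) is the second test. The other two are bookkeeping. Each transformation may be used in either direction, and the inverse of (U) is called *folding*.

We will use (U) even when $q$ occurs in $D$, because that case is derivable. Add $s\leftarrow D$ for a new atom $s$, and fold the rule for $q$ into $q\leftarrow s$. In the target rule, unfold $q$ and then $s$. Finally, unfold $s$ in the rule for $q$, and remove $s$.

A *semantics* is a function $S$ that assigns to each program a set of its supported models. It is *conservative* if it assigns to each traditional program its usual stable models. It is *invariant* if

- (E), (U) and (G) do not change its value, and
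- whenever $\Pi'$ is obtained from $\Pi$ by (N), the map $X\mapsto X\setminus\{q\}$ is a 1–1 correspondence between $S(\Pi')$ and $S(\Pi)$.

Ferraris's semantics is conservative, and it respects (E), (N) and (G). Only (U) is in question.

### 2.3 Example

Each of the following programs can be transformed into the next.

| | rule for $z$ | rule for $p$ | obtained by |
|---|---|---|---|
| $\Pi_0$ | $z\leftarrow\top$ | $p\leftarrow z$ | |
| $\Pi_1$ | $z\leftarrow(z\Rightarrow z)$ | $p\leftarrow z$ | (E) |
| $\Pi_2$ | $z\leftarrow(z\Rightarrow p)$ | $p\leftarrow z$ | folding $p$ |
| $\Pi_3$ | $z\leftarrow(z\Rightarrow p)$ | $p\leftarrow z\wedge(z\Rightarrow p)$ | writing $z$ as $z\wedge z$, then unfolding one $z$ |
| $\Pi_4$ | $z\leftarrow(z\Rightarrow p)$ | $p\leftarrow z\wedge p$ | (E) |

The set $\{p,z\}$ is the stable model of $\Pi_0$. A conservative invariant semantics has to accept it for $\Pi_4$ as well, although the only rule for $p$ in $\Pi_4$ is a tautology.

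Figure 1 shows that four existing semantics break this chain at four different links. For its second and fourth rows we use the descriptions in [Vanbesien *et al.*, 2022]. In a derivation of $X$ that has reached $Y$, Son *et al.* allow an aggregate to be used if all sets between $Y$ and $X$ satisfy it. Marek and Remmel allow it if $X$ and some subset of $Y$ satisfy it.

| | $\Pi_0$ | $\Pi_1$ | $\Pi_2$ | $\Pi_3$ | $\Pi_4$ |
|---|---|---|---|---|---|
| weight constraints | yes | no | no | no | no |
| Son, Pontelli and Tu | yes | yes | no | no | no |
| Ferraris, FLP | yes | yes | yes | no | no |
| Marek and Remmel | yes | yes | yes | yes | no |
| supportedly stable (Section 3.2) | yes | yes | yes | yes | yes |

*Figure 1: Is $\{p,z\}$ a stable model?*

In particular, Ferraris's semantics does not respect (U). This is consistent with his Completion Lemma, whose hypotheses exclude the definition of $z$ in $\Pi_2$.

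### 2.4 Relationship with intuitionistic logic

Two programs with the same signature $\sigma$ are *convertible* if they are connected by a finite sequence of transformations that never removes an atom of $\sigma$.

**Proposition 1.** *Two programs with the same signature are convertible iff their completions are intuitionistically equivalent.*

An invariant semantics therefore cannot see which side of the completion an atom is on. For instance, every program can be transformed into one in which each original atom $a$ has the single rule $a\leftarrow a$.

## 3 Invariant semantics

### 3.1 Self-supported models

**Proposition 2.** *Let $S$ be a conservative invariant semantics.*

*(a) It assigns the single model $\{p,z\}$ to the program*

$$z\leftarrow(z\Rightarrow p),\qquad p\leftarrow p. \tag{3}$$

*(b) It assigns the two models $\{a\}$ and $\{a,b\}$ to the program*

$$a\leftarrow(a\Rightarrow b),\qquad a\leftarrow \mathit{not}\ b,\qquad b\leftarrow b. \tag{4}$$

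Thus each of the following familiar properties is incompatible with the two tests.

- *Stable models are minimal models.* The set $\{z\}$ satisfies (3).
- *Rules $p\leftarrow p$ can be deleted.* Without that rule, $\{p,z\}$ is not a supported model of (3).
- *The splitting set theorem.* It would make $\{p\}$ a stable model of $p\leftarrow p$.
- *The anti-chain property.* It fails for (4).

### 3.2 Uniqueness

Alviano and Faber [2014; 2015] call $X$ *supportedly stable*, or an *SFLP answer set*, if $X$ is a supported model of $\Pi$ and no proper subset of $X$ is a supported model of $\Pi^X$. By Lemma 1,

$$\mathrm{SFLP}(\Pi)=\mathrm{SM}(\mathrm{Comp}(\Pi)).$$

**Proposition 3.** *SFLP is conservative and invariant.*

Under the usual semantics, the rejection of a model can be justified by looking at a few interpretations. We say that $S$ has *short refutations* if there is a polynomial $\pi$ with the following property. Let $\Pi$ be a program whose atoms and rules number $m$ in total, and let $X\notin S(\Pi)$ be a subset of its signature. Then there is a family $\mathcal R$ of at most $\pi(m)$ sets of atoms such that $X$ is still rejected whenever the body of one rule is replaced by a body with the same truth value in every member of $\mathcal R$.

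For Ferraris's semantics and for SFLP, $\mathcal R$ consists of $X$ and at most one of its subsets. For the semantics of Son *et al.*, $X$ and one further set for each rule suffice.

**Proposition 4 (Uniqueness Theorem).** *SFLP is the only conservative invariant semantics that has short refutations.*

### 3.3 Computational complexity

By *model checking* for $S$ we mean deciding whether $X\in S(\Pi)$, where all aggregates of $\Pi$ have the forms $\mathit{not}\ F$ and $F\Rightarrow G$. Recall that $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ would collapse the polynomial hierarchy [Yap, 1983].

**Proposition 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $S$ be a conservative invariant semantics.*

*(a) Model checking for $S$ is in coNP iff $S$ is SFLP.*

*(b) Model checking for $S$ is not in NP.*

By part (b), the tractable model checking of weight constraints cannot be retained by any semantics that passes the tests.

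The extra conditions in Propositions 4 and 5(a) cannot be dropped.

**Proposition 6.** *There is a conservative invariant semantics, different from SFLP, whose model checking is in $\Sigma_2^P$.*

It follows that Proposition 5(a) also needs some complexity assumption, since its conclusion is false if $\mathrm{NP}=\mathrm{coNP}$.

### 3.4 Convex aggregates

The *form* of aggregate (1) is the aggregate with its elements left unspecified. Call $I\subseteq\{1,\dots,n\}$ *accepted* if $op(\{w_i:i\in I\})\prec N$. A form is *convex* if every set that lies between two accepted sets is accepted.

**Proposition 7.** *Fix a set of forms that includes the form of $\mathit{not}$, and allow only aggregates of these forms, with arbitrary positive elements.*

*(a) If all the forms are convex, then Ferraris's semantics is conservative and invariant.*

*(b) Otherwise, Propositions 1–6 remain true, with $F\Rightarrow G$ standing for a suitable aggregate of a non-convex form.*

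For example, allowing $count\langle\cdots\rangle\ne1$ is enough to produce the paradox.

### 3.5 Other work

The SFLP semantics, its agreement with FLP on convex aggregates, and a description of it by a completion are due to Alviano and Faber [2014; 2015]. They motivated it by examples, and later found it unsatisfactory and proposed alternatives [Alviano and Faber, 2019]. Our results show that the two tests lead to this semantics, and that no repair that passes them can avoid the behaviour in Proposition 2. Convexity is also known to be the boundary for the complexity of FLP [Alviano and Faber, 2013].

The closest axiomatic study that we know is by Cabalar *et al.* [2017]. They consider bodies that are Boolean formulas and a family of semantics based on intermediate logics. Within that family, they single out equilibrium logic by well-supportedness and the possibility of naming subformulas. Here the semantics is arbitrary, and non-convex aggregates make requirements of these two kinds incompatible.

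Characterizing a semantics by program transformations is an idea of Brass and Dix [1997], who worked without aggregates. That reversible folding and unfolding preserve the completion is known for ordinary programs [Gardner and Shepherdson, 1991]. The substance of Proposition 1 is the converse, which resembles Tietze's theorem on presentations of groups.

## 4 Proofs

### 4.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* A positive formula is forced at $w$ iff $V(w)$ satisfies it, and in that case all later worlds satisfy it too. So the conjunctive term of (2) that corresponds to $I$ is forced at $w$ iff there is no $v\ge w$ with $I=\{i:V(v)\models F_i\}$. Hence (2) is forced at $w$ iff $V(v)$ satisfies (1) for all $v\ge w$. The claim for conjunctions follows. ∎

**Lemma 2.** *Transformations (E), (U) and (G) preserve the completion up to intuitionistic equivalence. Transformation (N) adds the conjunctive term $q\leftrightarrow\hat D$ to it.*

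*Proof.* For (E), use Lemma 1. For (U), both completions contain $q\leftrightarrow\hat D$, and they differ by the replacement of some occurrences of $q$ with $\hat D$ in another term. The remaining cases are immediate. ∎

We now simulate arbitrary formulas in programs. Let $\tau$ be a finite set of atoms. For each implication $H$ over $\tau$, reserve a new atom $n_H$, its *name*. Let $F^\circ$ be the positive formula obtained from $F$ by replacing each maximal subformula that is an implication by its name. The *naming rule* for $F\to G$ is

$$n_{F\to G}\leftarrow(F^\circ\Rightarrow G^\circ).$$

Naming rules can be added by (N), innermost implications first, and unused ones can be removed in the opposite order. We will do both without mention.

A *system* over $\tau$ is a family $D=(D_a)_{a\in\tau}$ of formulas over $\tau$. The program $P(D)$ consists of the rules $a\leftarrow D_a^\circ$ and the naming rules for all implications that occur in $D$. By induction on these implications,

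$$\mathrm{Comp}(P(D))\equiv\bigwedge_{a\in\tau}(a\leftrightarrow D_a)\wedge\bigwedge_H(n_H\leftrightarrow H). \tag{5}$$

**Lemma 3.** *A program $\Pi$ with signature $\sigma$ can be transformed, without removing atoms of $\sigma$, into $P(D)$, where $D_a=\bigvee_{a\leftarrow B\in\Pi}\hat B$.*

*Proof.* Each $\hat B$ is a conjunction of positive formulas and implications between positive formulas. First use (E) to replace every body $B$ by $\hat B$ with $\Rightarrow$ written in place of $\to$. Then fold each of these aggregates into its name, so that the bodies become $\hat B^\circ$. Finally, apply (G) to each $a\in\sigma$. ∎

**Lemma 4.** *Let $D$ and $D'$ be systems over $\tau$ that differ only at the atom $c$. If*

$$\{b\leftrightarrow D_b: b\in\tau\setminus\{c\}\}\vdash D_c\leftrightarrow D'_c,$$

*then $P(D)$ can be transformed into $P(D')$ without removing atoms of $\tau$.*

*Proof.* Call a program *admissible* if its signature contains $\tau$, every atom is the head of exactly one rule, the rule for each $b\in\tau\setminus\{c\}$ is $b\leftarrow D_b^\circ$, and the rule for each name is its naming rule. Its other atoms, including $c$, are *free*.

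Let $B$ and $B'$ be bodies built from $\tau$ and names. Write $B\sim B'$ if, in every admissible program, any rule $t\leftarrow B$ with $t$ free can be changed to $t\leftarrow B'$ by transformations that remove no atom of $\tau$ and in the end leave the other rules as they were. This is an equivalence relation with the following properties.

(i) Classically equivalent bodies are related by $\sim$.

(ii) If a conjunct of $B$ is a name or an atom of $\tau\setminus\{c\}$, and $B'$ is obtained by replacing it with the body of its rule, then $B\sim B'$.

(iii) If $F$ and $F'$ are positive, $F\sim F'$, and $B'$ is obtained from $B$ by replacing an occurrence of $F$ with $F'$, possibly inside an aggregate, then $B\sim B'$.

Properties (i) and (ii) hold by (E) and (U). For (iii), add $s\leftarrow F$ for a new atom $s$, and fold the given occurrence of $F$ into $s$. The program is still admissible and $s$ is free, so the rule for $s$ can be changed to $s\leftarrow F'$. Now unfold $s$ and remove it.

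For formulas over $\tau$, define $F\approx G$ to mean $F^\circ\sim G^\circ$. By (iii), this relation is compatible with $\wedge$ and $\vee$. It is compatible with $\to$ by (iii) and the fact that $(F\to G)^\circ\sim(F^\circ\Rightarrow G^\circ)$. By (i), the formulas modulo $\approx$ form a bounded distributive lattice. Moreover,

$$F\to F\approx\top,\qquad F\wedge(F\to G)\approx F\wedge G,\qquad G\wedge(F\to G)\approx G,$$

$$F\to(G\wedge H)\approx(F\to G)\wedge(F\to H).$$

Indeed, after the names of the displayed implications are unfolded by (ii), the two sides of each identity are classically equivalent bodies.

A bounded lattice with an operation satisfying these four identities is a Heyting algebra [Johnstone, 1982, I.1.10]. Interpret each atom of $\tau$ by its own class, so that each formula evaluates to its class. By (ii), $b\approx D_b$ for all $b\ne c$, so the hypotheses $b\leftrightarrow D_b$ evaluate to the top element. Intuitionistic logic is sound for Heyting algebras, and therefore $D_c\approx D'_c$. Apply this to the rule for $c$ in the admissible program $P(D)$. ∎

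We will use Curry's equivalence

$$\big(z\leftrightarrow(z\to C)\big)\equiv z\wedge C. \tag{6}$$

Under its left-hand side, $z$ implies $z\to C$ and hence $C$. So $z\to C$ holds, then $z$, then $C$. The converse is clear.

**Proposition 1.** *Two programs with the same signature are convertible iff their completions are intuitionistically equivalent.*

*Proof.* Let the signature be $\sigma$. Adding a term $q\leftrightarrow\hat D$ with $q$ new gives no new consequences that avoid $q$, as we see by substituting $\hat D$ for $q$. So, by Lemma 2, the completions of convertible programs have the same consequences over $\sigma$. Hence they are equivalent.

Conversely, let both completions be equivalent to a formula $C$ over $\sigma$. By Lemma 3, it is enough to connect $P(D)$ and $P(D')$, where

$$\bigwedge_{a\in\sigma}(a\leftrightarrow D_a)\equiv C\equiv\bigwedge_{a\in\sigma}(a\leftrightarrow D'_a).$$

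Use (N) to extend $D$ by a new atom $z$ with $D_z=\top$. Then apply Lemma 4 as follows.

1. The equivalences for the atoms of $\sigma$ entail $C$, and hence $\top\leftrightarrow(z\to C)$. Change $D_z$ to $z\to C$.
2. By (6), the equivalence for $z$ alone now entails $C$, and hence $D_a\leftrightarrow D'_a$ for each $a\in\sigma$. Change the formulas $D_a$ to $D'_a$, one at a time.
3. The new equivalences for the atoms of $\sigma$ again entail $C$. Change $D_z$ back to $\top$.

Finally, remove $z$. ∎

### 4.2 Proof of Proposition 2

Let $C$ be a formula over $\sigma$. A program $\Pi$ with signature $\sigma\cup Q$, where $Q\cap\sigma=\emptyset$, *presents* $C$ if

$$\mathrm{Comp}(\Pi)\equiv C\wedge\bigwedge_{q\in Q}(q\leftrightarrow F_q)$$

for some formulas $F_q$ over $\sigma$. In that case each model $X\subseteq\sigma$ of $C$ has a unique *expansion* to a supported model of $\Pi$, and all supported models arise in this way.

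**Lemma 5.** *Every formula $C$ over $\sigma$ is presented by some program. If $S$ is invariant, then $\{X\cap\sigma:X\in S(\Pi)\}$ is the same for all programs $\Pi$ that present $C$.*

*Proof.* Take $D_a=a$ for $a\in\sigma$, and $D_z=(z\to C)$ for a new atom $z$. By (5) and (6), $P(D)$ presents $C$. Its auxiliary atoms can be chosen to avoid any given finite set.

Now let $\Pi$ and $\Pi'$ present $C$, with auxiliary atoms $Q$ and $Q'$. By comparing both with a third program as above, we may assume that $Q\cap Q'=\emptyset$. Using fresh names, add to both programs the naming rules for all implications in the formulas $F_q$, $q\in Q\cup Q'$. Then add the rules $q\leftarrow F_q^\circ$ to $\Pi$ for $q\in Q'$, and to $\Pi'$ for $q\in Q$. All these steps are instances of (N).

The resulting programs have the same signature and equivalent completions, so they are convertible by Proposition 1. By invariance, no step changes the restrictions of the selected models to $\sigma$. ∎

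We denote the set in Lemma 5 by $S(C)$. Thus $X\in S(C)$ iff $X\models C$ and the expansion of $X$ is selected for some, equivalently every, program that presents $C$. In particular, $S(\Pi)=S(\mathrm{Comp}(\Pi))$.

*Proof of Proposition 2.* (a) By (6), the completion of (3) is equivalent to $p\wedge z$. So is the completion of the traditional program consisting of the facts $p$ and $z$.

(b) The completion of (4) is equivalent to $a\leftrightarrow((a\to b)\vee\neg b)$, which entails $a\leftrightarrow(b\vee\neg b)$. Under the latter equivalence, $a\to b$ is equivalent to $\neg\neg b$. So the completion entails $\neg\neg b\to a$ and $\neg\neg b\to(a\to b)$, and hence $\neg\neg b\to b$. Conversely, $\neg\neg b\to b$ and $a\leftrightarrow(b\vee\neg b)$ make $a\to b$ equivalent to $b$, and so they entail the completion.

Therefore (4) presents $\neg\neg b\to b$ over $\{b\}$. So does the traditional program $b\leftarrow\mathit{not}\ c$, $c\leftarrow\mathit{not}\ b$, whose stable models restrict to $\emptyset$ and $\{b\}$. The expansions of these sets for (4) are $\{a\}$ and $\{a,b\}$. ∎

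### 4.3 Proof of Proposition 3

Call a body *convex* if every set that lies between two of its models satisfies it. The following fact is due to Alviano and Faber [2014].

**Lemma 6.** *If all bodies of $\Pi$ are convex, then $\mathrm{SFLP}(\Pi)$ is the set of Ferraris's stable models of $\Pi$.*

*Proof.* Both semantics select only supported models. For a supported model $X$ and $Y\subseteq X$, let

$$T(Y)=\{a: a\leftarrow B\in\Pi^X,\ Y\models B\}. \tag{7}$$

By convexity, $T$ is a monotone operator on the subsets of $X$. Among these subsets, the models of $\Pi^X$ are the pre-fixpoints of $T$, and the supported models of $\Pi^X$ are its fixpoints. The least pre-fixpoint is the least fixpoint, so both semantics select $X$ exactly when that set is $X$. ∎

*Proof of Proposition 3.* Traditional bodies are convex, so SFLP is conservative by Lemma 6. Intuitionistically equivalent formulas have the same equilibrium models, so SFLP respects (E), (U) and (G) by Lemma 2.

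For (N), note that a Kripke model of $C$ extends in exactly one way to a model of $C\wedge(q\leftrightarrow\hat D)$ on the same frame. In the two-world case, the extension of the upper valuation depends only on that valuation. The two valuations are equal after the extension iff they were equal before. So the equilibrium models of the two formulas correspond by restriction. ∎

### 4.4 Proofs of Propositions 4 and 5

In this section $S$ is conservative and invariant. We call $S$ *persistent* if, for all formulas $C_0,C_1$ over a common signature,

$$C_1\vdash C_0,\quad X\models C_1,\quad X\in S(C_0)\qquad\text{imply}\qquad X\in S(C_1).$$

We first show that persistence determines $S$, and then that a failure of persistence lets us hide a search problem in model checking.

**Lemma 7.** *If $S$ is persistent, then $S$ is SFLP.*

*Proof.* It is sufficient to show that $S(C)=\mathrm{SM}(C)$ for every formula $C$ over a signature $\sigma$. We use the following fact, which is proved by induction on $F$.

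(∗) Let $Y\subseteq X$. Suppose that every world $v\ge w$ has valuation $Y$ or $X$, and that every such $v$ is below or equal to a world with valuation $X$. Then $w$ forces $F$ iff $(V(w),X)\models F$.

*Let $X\in\mathrm{SM}(C)$.* Put

$$\chi=\bigwedge_{p\in X}\neg\neg p\wedge\bigwedge_{p\in\sigma\setminus X}\neg p,\qquad C_0=\Big(\chi\to\bigwedge X\Big).$$

We claim that $C\vdash C_0$. (This is the known description of equilibrium models by intuitionistic consequence; see [Pearce, 1999; Osorio *et al.*, 2005].) Otherwise, some finite Kripke model of $C$ has a world that forces $\chi$ but not $\bigwedge X$. Let $w$ be a maximal such world. Then $V(w)\subsetneq X$, and all strictly later worlds have valuation $X$. There is at least one such world, because $w$ forces $\neg\neg p$ for $p\in X\setminus V(w)$. By (∗), $(V(w),X)\models C$, contrary to $X\in\mathrm{SM}(C)$.

Consider the traditional program, with new atoms $\bar p$,

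$$\begin{array}{ll}
p\leftarrow p & (p\in\sigma),\\
\bar p\leftarrow\mathit{not}\ p & (p\in X),\\
p\leftarrow\bigwedge_{r\in X}\mathit{not}\ \bar r\wedge\bigwedge_{r\in\sigma\setminus X}\mathit{not}\ r\qquad & (p\in X).
\end{array}$$

Its completion amounts to $\bar p\leftrightarrow\neg p$ and $p\leftrightarrow(p\vee\chi)$ for $p\in X$, so it presents $C_0$. The set $X$ is one of its stable models. Hence $X\in S(C_0)$, and $X\in S(C)$ by persistence.

*Let $X\in S(C)$.* Then $X\models C$. Suppose that $(Y,X)\models C$ for some $Y\subsetneq X$, and choose $p_0\in X\setminus Y$. Consider the traditional program with signature $\sigma\cup\{f\}$, where $f$ is new, and rules

$$p\leftarrow\top\ \ (p\in Y),\qquad p\leftarrow q\ \ (p,q\in X\setminus Y),\qquad f\leftarrow\mathit{not}\ f\wedge\mathit{not}\ p_0 .$$

The formula $f\leftrightarrow(\neg f\wedge\neg p_0)$ is equivalent to $\neg f\wedge\neg\neg p_0$. So the program presents

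$$C_1=\bigwedge Y\wedge\bigwedge_{p,q\in X\setminus Y}(p\leftrightarrow q)\wedge\bigwedge_{p\in\sigma\setminus X}\neg p\wedge\neg\neg p_0 .$$

Every world that forces $C_1$ meets the conditions of (∗). Since $(Y,X)\models C$ and $(X,X)\models C$, it follows that $C_1\vdash C$. Also $X\models C_1$, so $X\in S(C_1)$ by persistence. By conservativity, $X$ is then a stable model of the program. But the least model of its Gelfond–Lifschitz reduct relative to $X$ is $Y$, a contradiction. ∎

Now fix formulas $C_0,C_1$ over $\sigma$ with $C_1\vdash C_0$, and a model $X\subseteq\sigma$ of $C_1$. Let $W$ be a nonempty finite set of new atoms, let $\omega=\bigwedge W$, and let $g,z$ be two more new atoms. For a body $B$ over $W$, the program $\Pi[B]$ consists of

$$a\leftarrow a\ \ (a\in\sigma\cup W),\qquad g\leftarrow B,\qquad z\leftarrow\big(z\to(C_0\wedge g\wedge(\omega\leftrightarrow C_1))\big)^\circ$$

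and the naming rules that are needed. The number of names does not depend on $W$ or $B$. Let $X^*$ consist of $X\cup W\cup\{g,z\}$ and the names of the implications that this set satisfies. Note that $X^*$ does not depend on $B$.

**Lemma 8.** *(a) If $W$ is the only subset of $W$ that satisfies $B$, then $X^*\in S(\Pi[B])$ iff $X\in S(C_1)$.*

*(b) If the subsets of $W$ that satisfy $B$ are $W$ and exactly one other set, then $X^*\in S(\Pi[B])$ iff $X\in S(C_0)$.*

*Proof.* By (6), the completion of $\Pi[B]$ is equivalent to the conjunction of $g$, $z$, the equivalences $n_H\leftrightarrow H$, and

$$C_0\wedge\hat B\wedge(\omega\leftrightarrow C_1). \tag{8}$$

In both cases $X^*$ satisfies it, and $X^*\cap\sigma=X$. So it is enough to show that $\Pi[B]$ presents $C_1$ in case (a) and $C_0$ in case (b).

In case (a), $\hat B\equiv\omega$ by Lemma 1. Since $C_1\vdash C_0$, formula (8) is equivalent to $C_1\wedge\omega$.

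In case (b), let $Z\subsetneq W$ be the other set. By Lemma 1,

$$\hat B\equiv\bigwedge Z\wedge\bigwedge_{w\in W\setminus Z}(w\leftrightarrow\omega).$$

Since $W\setminus Z$ is nonempty, (8) is equivalent to

$$C_0\wedge\bigwedge Z\wedge\bigwedge_{w\in W\setminus Z}(w\leftrightarrow C_1).$$

In each case the atoms of $W\cup\{g,z\}$ are defined by formulas over $\sigma$. Substituting these definitions in the equivalences $n_H\leftrightarrow H$ gives the required presentation. ∎

**Proposition 4.** *SFLP is the only conservative invariant semantics that has short refutations.*

*Proof.* SFLP has these properties, by Proposition 3 and the remark in Section 3.2. Let $S$ have them too, with polynomial $\pi$. By Lemma 7, it is sufficient to show that $S$ is persistent.

Suppose that $C_0,C_1,X$ are a counterexample, so that $X\in S(C_0)$ and $X\notin S(C_1)$. The program $\Pi[\omega]$ has $m=2|W|+O(1)$ atoms and rules in total. Choose $W$ so large that $\pi(m)<2^{|W|}-1$.

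By Lemma 8(a), $X^*\notin S(\Pi[\omega])$. Let $\mathcal R$ be a family of at most $\pi(m)$ sets that certifies this. Some $Z\subsetneq W$ differs from $R\cap W$ for every $R\in\mathcal R$. The body

$$B=\bigwedge Z\wedge\Big(\bigvee(W\setminus Z)\Rightarrow\omega\Big)$$

is satisfied by exactly two subsets of $W$, namely $Z$ and $W$. It therefore agrees with $\omega$ on $\mathcal R$, so $X^*\notin S(\Pi[B])$. This contradicts Lemma 8(b). ∎

**Lemma 9.** *Suppose that a polynomial-time function maps every unsatisfiable CNF formula outside a language $L\in\mathrm{coNP}$, and maps every CNF formula with exactly one satisfying assignment into $L$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*Proof.* Valiant and Vazirani [1986] give a randomized polynomial-time map on CNF formulas with two properties. Unsatisfiable inputs always give unsatisfiable outputs. Satisfiable inputs give uniquely satisfiable outputs with at least inverse polynomial probability.

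Repeat this map polynomially many times, so that the probability of obtaining no uniquely satisfiable output from a satisfiable input of length $\ell$ is below $2^{-\ell}$. By the union bound, one choice of random bits works for all inputs of length $\ell$. With these bits as advice, an input is satisfiable iff at least one of the outputs is mapped into $L$. This is a coNP condition. ∎

*Proof of Proposition 5.* Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_n$. We may assume that $n\ge1$ and that no clause is empty. Take $W=\{u_1,v_1,\dots,u_n,v_n\}$, and obtain $\varphi^+$ from $\varphi$ by replacing each literal $x_i$ with $u_i$ and each literal $\neg x_i$ with $v_i$. Let

$$B_\varphi=\varphi^+\wedge\bigwedge_i(u_i\vee v_i)\wedge\bigwedge_i\big((u_i\wedge v_i)\Rightarrow\omega\big).$$

The subsets of $W$ that satisfy $B_\varphi$ are $W$ itself and one proper subset for each satisfying assignment of $\varphi$. So case (a) of Lemma 8 applies if $\varphi$ is unsatisfiable, and case (b) applies if $\varphi$ is uniquely satisfiable. For fixed $C_0,C_1,X$, the pair $(\Pi[B_\varphi],X^*)$ can be computed from $\varphi$ in polynomial time.

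(a) Model checking for SFLP is in coNP by its definition. If $S$ is not SFLP, then by Lemma 7 there is a counterexample $C_0,C_1,X$ to persistence. For it, $S$ rejects the pair when $\varphi$ is unsatisfiable and accepts it when $\varphi$ is uniquely satisfiable. By Lemma 9, model checking for $S$ is not in coNP.

(b) Take $\sigma=X=\{p\}$, $C_0=\top$ and $C_1=p$. These formulas are presented by the traditional programs $p\leftarrow p$ and $p\leftarrow\top$, so $X\notin S(C_0)$ and $X\in S(C_1)$. Apply Lemma 9 to the complement of the model checking problem. ∎

### 4.5 Proofs of Propositions 6 and 7

*Proof of Proposition 6.* The *diamond* $(Y_0,Y_1,Y_2,X)$ is the four-world Kripke model with $Y_0$ at the root, $Y_1$ and $Y_2$ at two incomparable middle worlds, and $X$ at the top. Write $C$ for $\mathrm{Comp}(\Pi)$. Let $S(\Pi)$ consist of the members of $\mathrm{SM}(C)$ and the sets $X$ with the following property:

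> there are $Y_1,Y_2\subseteq X$ such that $(Y_1,X)\models C$ and $(Y_2,X)\models C$, but no diamond $(Y_0,Y_1,Y_2,X)$ forces $C$ at its root.

Such sets $X$ are supported models. By Lemma 1, $C$ can be evaluated in these Kripke models in polynomial time, so model checking is in $\Sigma_2^P$.

The property depends only on the Kripke models of $C$. It is preserved when a definition $q\leftrightarrow\hat D$ is added, because models extend uniquely and the truth of $q$ at a world depends only on that world and the later ones. So $S$ is invariant, by Lemma 2 and Proposition 3.

If $\Pi$ is traditional, then $Y_1$ and $Y_2$ are fixpoints of the monotone operator (7). Let $Y_0$ be its least fixpoint. By convexity and Lemma 1, the root of the resulting diamond forces $\hat B$ iff both $Y_0$ and $X$ satisfy $B$. Hence the root forces $C$. The property thus never holds for traditional programs, and $S$ is conservative.

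Finally, let $\Pi$ present $p\vee q$. The expansion of $\{p,q\}$ is not in $\mathrm{SFLP}(\Pi)$. It is in $S(\Pi)$, as witnessed by the extensions of the models $(\{p\},\{p,q\})$ and $(\{q\},\{p,q\})$: a common root would force neither $p$ nor $q$. ∎

*Proof of Proposition 7.* (a) An aggregate of a convex form with positive elements is a convex body, and conjunctions of convex bodies are convex. The claim follows from Lemma 6 and Proposition 3.

(b) Take a form with $I\subset J\subset K$, where $I$ and $K$ are accepted and $J$ is not. Let $F\Rightarrow G$ be the aggregate of this form whose $i$-th element is

$$\top\ \ (i\in I),\qquad F\ \ (i\in J\setminus I),\qquad F\wedge G\ \ (i\in K\setminus J),\qquad\bot\ \ (i\notin K).$$

It is classically equivalent to $F\to G$. By Lemma 1, its formula (2) is intuitionistically equivalent to $F\to G$.

The proofs above use only these two facts and the fact that $F\Rightarrow G$ is obtained by substituting $F$ and $G$ in a fixed aggregate. In Lemma 4, property (iii) is now applied once for each occurrence of $F$ or $G$. Apart from the aggregates of the given programs, the constructions use only $\Rightarrow$ and $\mathit{not}$. ∎

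## 5 Conclusions

For finite programs with atoms in the heads, Ferraris's two tests, in the general form given here, force a semantics to depend only on the intuitionistic content of the completion. Together with conservativity and short refutations they determine it completely, and the result is the supportedly stable semantics.

The same analysis shows that passing both tests has a cost. As soon as one non-convex form of aggregate is allowed, it means accepting atoms that support themselves. A conservative semantics that rejects such atoms has to give up one of the four transformations, and Ferraris's semantics gives up unfolding. We leave open whether similar characterizations hold for programs with disjunctive heads and for infinite programs.
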